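Claude

*Autonomous unpublished manuscript*

Research Note

# A Linear Program That Predicts an Unknown Nonexplosive Linear Recurrence at the Minimax Rate, in Adversarial or Random Noise, up to Horizon n/s²

## Abstract

A sequence obeys an unknown linear recurrence of order at most $s$ whose characteristic roots have modulus at most one. Its amplitudes need not be bounded, nor its roots separated. From $n$ noisy values one wishes to predict the value $h$ steps ahead, where $s\ge2$ and $n\ge64(s+h)$. We give a predictor which is computed by one linear program with $O(n\log n)$ variables and constraints, and which uses no information about the noise.

For $h\le n/s^2$ its error is minimax, up to constant factors, in several noise models at once. For adversarial noise with $p$'th power mean at most $\sigma$, with $p$ fixed, the minimax error has order $\sigma s^{2/p}$ if $1\le p<4$, order $\sigma s^{1/2}(\log s)^{1/4}$ if $p=4$, and order $\sigma s^{1/2}$ if $4<p<\infty$. For sub-Gaussian noise of unknown law it has order $\sigma s\sqrt{(\log n)/n}$. For larger $h$ the upper bounds are multiplied by $\exp O(s^2/n+s\sqrt{h/n})$, and the minimax error does grow exponentially in this quantity.

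The method also determines, for every $1\le p<\infty$, the order of the best constant in the $L^p$ to $L^\infty$ inequality for sums of $s$ exponentials with real frequencies.

## Contents

1. Introduction
2. Definitions and Preliminaries
3. Theory of the Predictor
4. The General Form of the Predictor
5. Lower Bound of Type 1: Adversarial noise
6. Lower Bound of Type 2: Random noise
7. Lower Bound of Type 3: Distant horizons and short records
8. Computation of the Predictor
9. Extension to Exponential Sums

## 1. INTRODUCTION

Zahl [1] devised his deformation method of quadratic programming in order to solve a prediction problem. One observes

$$v_j=y_j+z_j,\qquad j=1,\dots,n, \tag{1.1}$$

where $y$ is an unknown member of a family of deterministic processes and $z$ is noise. One seeks the linear predictor with the least worst-case squared error. For convex families and Gaussian noise, Donoho [2] later showed that affine rules are nearly minimax among all rules.

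The most familiar family of deterministic processes, however, is not convex. Let $Y_s$ be the set of real sequences $(y_j)_{j\in\mathbb Z}$ satisfying $\sum_iP_iy_{j-i}=0$ for all $j$, for some real polynomial $P(w)=\sum P_iw^i$ of degree at most $s$, with $P(0)=1$ and no zero in $|w|<1$. It contains polynomial trends, sinusoids of unknown frequency, damped oscillations, and their sums and products, of total order at most $s$. On $Y_s$, $s\ge2$, every fixed linear predictor has infinite worst-case error, since it cannot be exact at all frequencies and the amplitude is free. This note determines how well $y_{n+h}$ can be predicted by arbitrary rules, and shows that linear programming attains that accuracy.

We assume throughout that

$$s\ge2,\qquad h\ge1,\qquad n\ge64(s+h). \tag{1.2}$$

Put $\Gamma=s^2/n+s\sqrt{h/n}$ and $|z|_p=(n^{-1}\sum_{j=1}^n|z_j|^p)^{1/p}$, and let

$$e_p(s)=\begin{cases}s^{2/p},&1\le p<4,\\ s^{1/2}(\log s)^{1/4},&p=4,\\ s^{1/2},&4<p\le\infty.\end{cases}$$

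Five noise models are considered. "Error" always means root mean square error.

| | Noise | Rate $\delta$ | Extra condition in (ii) |
|---|---|---|---|
| (a) | any $z$ with $\lvert z\rvert_p\le\sigma$, where $1\le p<\infty$ | $\sigma e_p(s)$ | none |
| (b) | any $z$ with $\max_j\lvert z_j\rvert\le\sigma$ | $\sigma\sqrt s$ | $n\le s^B$ |
| (c) | any law with mean zero and covariance $\sigma^2I$ | $\sigma\sqrt s$ | none |
| (d) | any law with $Ee^{t'z}\le e^{\sigma^2t't/2}$ for all $t$ | $\sigma s\sqrt{(\log n)/n}$ | none |
| (e) | independent $N(0,\sigma^2)$ coordinates | $\sigma s\sqrt{(\log n)/n}$ | $n\ge s^{2+\epsilon}$ |

**Theorem.** Assume (1.2). There is a predictor $\hat y$, depending only on $n,s,h$ and the observations, and computed by a linear program with $O(n\log n)$ variables and constraints, for which the following hold.

(i) In each of the five models, and for every $y\in Y_s$, the error of $\hat y$ is at most $C'e^{C\Gamma}\delta$.

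(ii) Suppose that $h\le n/s^2$, so that $\Gamma\le2$, and that the extra condition in the table holds. Then every predictor has worst-case error at least $c'\delta$.

(iii) Without the conditions in (ii), every predictor has worst-case error at least $c\sigma e^{c\Gamma}$ in (a) and (b), and at least $c\sigma sn^{-1/2}e^{c\Gamma}$ in (d) and (e). This holds even if $y_j$ is known to be a polynomial in $j$ of degree less than $s$.

Here $C,c>0$ are absolute, and $C',c'>0$ depend only on $p$, $B$ or $\epsilon>0$, where these occur.

Thus the accuracy of one-step prediction persists up to horizon $n/s^2$. In Gaussian noise, ignorance of the recurrence then costs at most a factor of order $\sqrt{\log n}$ in the worst case. We do not determine the exact order in (b) or (e) when the extra condition fails, and we make no attempt to obtain small constants.

The closest earlier work begins with Nemirovski [3] and Juditsky and Nemirovski [4], who fit a filter to the data over a convex set. Their algebraic identity is the one used in Section 4. The pointwise bounds of Ostrovskii, Harchaoui, Juditsky and Nemirovski [5] for Gaussian noise give, for prediction on $Y_s$, an error of order $\sigma s^3/\sqrt n$ up to logarithms. Ostrovskii [6] settled estimation inside the record, in mean square, up to logarithms. Projecting his estimate on $Y_s$, which is a nonconvex step, and then extrapolating would give about $\sigma s^{3/2}/\sqrt n$. We borrow from [6] the Christoffel function with which Section 3 starts, and the uniform bound on the transfer function.

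On the analytic side, the factor $\exp(Cs^2/n)$ goes back to Halász [7]. For undamped exponential sums in continuous time, Erdélyi [8] found the order $s^{2/p}$ for $p\le2$, and Zhang [9] found the analogue of the exponent $s\sqrt{h/n}$. These are inequalities for the signal itself and supply no efficient predictor. To our knowledge the orders for $p>2$, including the change at $p=4$, are new even as inequalities.

The method is to measure filters by a seminorm of Besov type. A cluster of $k$ roots can be removed by a notch of width $k^2/n$, which costs $k/\sqrt n$ in this seminorm. The costs therefore add up to $s/\sqrt n$ however the roots are clustered. The seminorm also obeys a product rule, so that fitting the filter to the data loses no further power of $s$.

Section 2 introduces the seminorm and Section 3 constructs the filter. Section 4 proves (i), Sections 5 and 6 prove (ii), and Section 7 proves (iii). Section 8 writes out the linear program, and Section 9 treats continuous time.

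## 2. DEFINITIONS AND PRELIMINARIES

Put $\mu=s^2/n$, so that $\Gamma=\mu+\sqrt{h\mu}$. The letters $C,c$ denote positive absolute constants, and $K$ denotes a quantity of the form $\exp(C(1+\Gamma))$. All three may change from line to line. Integrals over the circle $|\zeta|=1$ use the uniform measure of mass one.

For $f$ analytic in the unit disc let $\|f\|=\sup|f|$ and $M(f,r)=\int|f(r\zeta)|\,d\zeta$. The latter is nondecreasing in $r$. Let $J$ be the least integer with $2^J>n$, and define

$$r_k=1-2^{-k},\qquad \beta_k(f)=2^{-k/2}M(f',r_k),\qquad [f]=\sum_{k=1}^J\beta_k(f).$$

The product rule gives

$$[fg]\le\|f\|\,[g]+\|g\|\,[f]. \tag{2.1}$$

Four classical facts will be used; see [10].

**(F1)** For real integrable $u$ put $Hu(w)=\int\frac{\zeta+w}{\zeta-w}u(\zeta)\,d\zeta$. Then

$$|Hu(w)|\le\frac{2\int|u|}{1-|w|},\qquad |(Hu)'(w)|\le\int\frac{2|u(\zeta)|}{|\zeta-w|^2}\,d\zeta,\qquad M((Hu)',r)\le\frac{2\int|u|}{1-r}.$$

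Hence $[Hu]\le C\sqrt n\int|u|$. A function $f$ analytic on the closed disc differs from $H(\operatorname{Re}f)$ by a constant, so $[f]\le C\sqrt n\,M(f,1)$.

**(F2)** The de la Vallée Poussin mean $V_mf$ multiplies the $j$'th Taylor coefficient of $f$ by $\min(1,(2-j/m)_+)$. It has degree less than $2m$. On each circle $|w|=r$ it increases the maximum and the mean of the modulus by a factor of at most 3. By Jackson's theorem, $M(f-V_mf,1)\le CM(f',1)/m$ if $f$ is analytic on the closed disc.

**(F3)** For a polynomial of degree at most $d$, the maximum and the mean of the modulus on $|w|=1$ are at most $r^{-d}$ times those on $|w|=r<1$.

**(F4)** Let $\Omega$ be the set of $8n$'th roots of unity. For a polynomial of degree at most $n$, the maximum and the mean of the modulus over $\Omega$ lie between $1/2$ and $3/2$ times those over the circle. Indeed, Bernstein's inequality bounds the relative discrepancy by $\pi/8$.

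A polynomial $f=\sum f_jw^j$ acts on a sequence by $\langle f,v\rangle=\sum_jf_jv_{n+h-j}$. This involves only observed values if all powers in $f$ lie between $h$ and $n$. A real polynomial with such powers is called **$A$-tame** if

$$\|f\|\le A,\qquad [f]\le A\sqrt\mu,\qquad \max_j|f_j|\le A\mu .$$

The effective size of a noise vector is

$$\nu(z)=\max\{|\langle f,z\rangle|: f\text{ is 1-tame}\}.$$

Let $f$ be a polynomial of degree at most $n$ with $f(0)=0$, and write $\beta_k=\beta_k(f)$. Call $\{j:2^{k-1}\le j<2^k\}$ the $k$'th block, and let $\alpha_k$ be the Euclidean length of the coefficients of $f$ in that block. We have $f'(r_k\zeta)=\sum c_jf_j\zeta^{j-1}$ with $c_j=jr_k^{j-1}$. On the $k$'th block the $c_j$ are nondecreasing and at least $2^{k-2}$, so $|f_j|\le4\cdot2^{-k/2}\beta_k$ there. This gives the first inequality below. The second follows from Parseval's identity and $|f'(r_k\zeta)|\le2^k\|f\|$:

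$$\alpha_k\le3\beta_k,\qquad \alpha_k^2\le16\cdot2^{-k/2}\beta_k\|f\|. \tag{2.2}$$

In particular the coefficient vector of $f$ has length at most $3[f]$. With (2.1) and the Cauchy–Schwarz inequality this yields the following closure property.

> If $f,g$ are real, have powers only between $h$ and $n/2$, and satisfy $\|f\|,\|g\|\le A$ and $[f],[g]\le A\sqrt\mu$, then $fg$ is $9A^2$-tame. $\qquad$ (2.3)

**Proposition 1.** In each of the five models, $(E\nu(z)^2)^{1/2}\le C'\delta$.

*Proof:* Let $f$ be 1-tame. Put $\xi_j=z_{n+h-j}$ for $h\le j\le n$, and $\xi_j=0$ otherwise.

The coefficients of $f$ are bounded by $\mu$ and have Euclidean length at most $3\sqrt\mu$. For $1\le p\le2$ their norm with exponent $p/(p-1)$ is therefore at most $3\mu^{1/p}$. Hence $\nu(z)\le3s^{2/p}|z|_p$.

Next let $\omega_j=\min(\mu,\sqrt{\mu/j})$. By (2.2), $\alpha_k^2\le16\beta_k\min(\sqrt\mu,2^{-k/2})$. Thus $\sum f_j^2/\omega_j\le16[f]/\sqrt\mu\le16$, and

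$$\nu(z)^2\le16\sum_{j=1}^n\omega_j\xi_j^2. \tag{2.4}$$

For $q\ge1$, comparison with an integral gives

$$\sum_{j=1}^n\omega_j^q\le\mu^{q-1}I_q,\qquad I_q=\int_0^{s^2}\min(1,t^{-q/2})\,dt .$$

Since $I_1\le2s$, (2.4) proves (b) and (c). For $2<p<\infty$ take $q=p/(p-2)$. Hölder's inequality gives $\nu(z)^2\le16s^{4/p}I_q^{1/q}|z|_p^2$. The integral $I_q$ is at most $C_p$ if $p<4$, equals $1+2\log s$ if $p=4$, and is at most $C_ps^{2-q}$ if $p>4$. This proves (a).

For (d), which contains (e), let

$$\Pi=\max_{1\le l\le n}\ \max_{|\zeta|=1}\ l^{-1/2}\Big|\sum_{j\le l}\xi_j\zeta^j\Big| .$$

Let $Z_k(\zeta)=\sum\xi_j\zeta^{1-j}/c_j$, summed over the $k$'th block. The weights $1/c_j$ are nonincreasing, so partial summation gives $|Z_k|\le2^{2-k}\cdot2\cdot2^{k/2}\Pi$. The block contributes $\int f'(r_k\zeta)Z_k(\zeta)\,d\zeta$ to $\langle f,z\rangle$, which is at most $8\beta_k\Pi$ in modulus. Hence $\nu(z)\le8\sqrt\mu\,\Pi$.

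By (F4), $\Pi$ is at most $C$ times the largest modulus of $16n^2$ real linear forms in $z$, each of length at most one. The sub-Gaussian tail bound gives $E\Pi^2\le C\sigma^2\log n$. Q.E.D.

## 3. THEORY OF THE PREDICTOR

Fix $P$ as in the definition of $Y_s$. We construct a tame polynomial $x^\circ$ such that $P$ divides $1-x^\circ$. It is needed only for the analysis. Let $m=\lfloor n/16\rfloor$. By (1.2), $m\ge4s$, $m\ge h$ and $m\ge n/32$.

The first step produces a multiple of $P$ which is small only on a few arcs, and limits how small it can be on each.

**Proposition 2.** There is a polynomial multiple $G$ of $P$, of degree less than $m$, with $\|G\|\le1$, $G(0)>0$ and no zero in the open disc, having the following property. Put $u=-\log|G|$. There are at most $2s$ disjoint arcs $I$, of measures $\ell_I$, such that

$$\sum_I\ell_I\le2s/m,\qquad \int_Iu\le108\,m\ell_I^2,$$

and the integral of $u$ over the rest of the circle is at most $216\,s/m$.

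*Proof:* Let $d=\deg P$. Take a basis $PQ_1,\dots,PQ_{m-d}$, orthonormal on the circle, of the multiples of $P$ of degree less than $m$. It extends to an orthonormal basis of all polynomials of degree less than $m$, and the squared moduli of such a basis sum to $m$ at each point of the circle. Therefore $T=m^{-1}\sum|Q_i|^2$ satisfies $|P|^2T\le1$ and $\int|P|^2T=1-d/m$.

By the Fejér–Riesz theorem, $T=|Q|^2$ on the circle, where $\deg Q<m-d$, $Q(0)>0$ and $Q$ has no zero in the open disc. Take $G=PQ$. Then $u\ge0$, $G=\exp(-Hu)$, and

$$\int\min(u,1)\le2\int(1-e^{-2u})\le2s/m\le1/2. \tag{3.1}$$

The part of the circle where $u>1$ is a finite union of disjoint open arcs. Let $I$ be one of them, $\ell\le1/2$ its measure, and $\zeta_I$ an endpoint, so that $u(\zeta_I)=1$. For $|a|\le1$ and $0<r<1$,

$$|1-ra|^2-r|1-a|^2=(1-r)(1-r|a|^2)\ge0. \tag{3.2}$$

Now $G/G(0)$ is a product of fewer than $m$ factors $1-\lambda w$ with $|\lambda|\le1$. Apply (3.2) to each factor, in the manner of Rivlin [11], with $r=1-\ell$. This gives

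$$u(r\zeta_I)\le1+\tfrac m2\log(1/r)\le1+m\ell .$$

The Poisson kernel at $r\zeta_I$ is at least $\ell/((2\pi+1)\ell)^2\ge1/(54\ell)$ on $I$. Since $u\ge0$, it follows that $\int_Iu\le54\ell(1+m\ell)$.

Retain the arcs with $\ell\ge1/m$. By (3.1) there are at most $2s$ of them, and they satisfy the stated bounds. On every other arc $\int_Iu\le108\int_I\min(u,1)$, and off the arcs $u=\min(u,1)$. So (3.1) gives the last assertion. Q.E.D.

Put $\gamma_I=m\ell_I^2$. Proposition 2 implies

$$\sum_I\sqrt{\gamma_I}\le C\sqrt\mu,\qquad \sum_I\gamma_I\le C\mu,\qquad \int u\le C\mu. \tag{3.3}$$

The argument of $G$ may oscillate out to distance about $\gamma_I$ from $I$. We suppress the oscillation by notches of that width:

$$D_I(w)=\left(\frac{1-w\bar\zeta_I}{1+\gamma_I-w\bar\zeta_I}\right)^2,\qquad D=\prod_ID_I .$$

Each satisfies $\|D_I\|\le1$.

**Proposition 3.** $\|G\cdot V_mD\|\le3$ and $[G\cdot V_mD]\le C\sqrt\mu$.

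*Proof:* The first bound follows from (F2). Write $G=G_0\prod_IG_I$, where $G_I=\exp(-H(u1_I))$, $G_0=\exp(-Hu_0)$, and $u_0$ is the part of $u$ off the retained arcs. All factors are bounded by one. By (F1),

$$[G_0]\le[Hu_0]\le C\sqrt n\,s/m\le C\sqrt\mu .$$

Fix $I$, write $\ell=\ell_I$ and $\gamma=\gamma_I$, and put $a=1-w\bar\zeta_I$. Then

$$|D_I|=\frac{|a|^2}{|a+\gamma|^2},\qquad |D_I'|\le\frac{2\gamma}{|a+\gamma|^2}.$$

If $|a|\ge4\pi\ell$, every point of $I$ is at distance at least $|a|/2$ from $w$. Then (F1) gives $|G_I'|\le C\gamma/|a|^2$, and so $|D_IG_I'|\le C\gamma/|a+\gamma|^2$.

If $|a|<4\pi\ell$, we use $|G_I'(w)|\le1/(1-|w|)$. By (3.2), such points form a fraction at most $C\ell$ of any circle $|w|=r\ge1/2$.

The mean of $\gamma/|a+\gamma|^2$ on $|w|=r\le1$ is

$$\frac{\gamma}{(1+\gamma)^2-r^2}\le\frac{\gamma}{\gamma+1-r}. \tag{3.4}$$

Consequently

$$\beta_k(G_ID_I)\le C2^{-k/2}\min(1,2^k\gamma)+C\ell\,2^{k/2}.$$

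Summing over $k\le J$ gives $[G_ID_I]\le C\sqrt\gamma+C\ell\sqrt n\le C\sqrt\gamma$. By (2.1) and (3.3), $[GD]\le C\sqrt\mu$.

Finally, (3.4) with $r=1$ gives $M(D',1)\le4s$. By (F2), $M(G(D-V_mD),1)\le Cs/m$. By (F1), $[G(D-V_mD)]\le C\sqrt\mu$. Q.E.D.

It remains to correct the first $h$ coefficients.

**Proposition 4.** There is an absolute constant $C_1$ such that, with $A=\lceil\exp(C_1(1+\Gamma))\rceil$, every admissible $P$ divides $1-x^\circ$ for some $A$-tame polynomial $x^\circ$ of degree at most $n/2$.

*Proof:* The rational function $W=GD$ has no zero in the open disc, and $\|W\|\le1$. By (3.3), $W(0)=e^{-\int u}\prod(1+\gamma_I)^{-2}\ge e^{-C\mu}$. Hence $f=1/W=\exp(H\tilde u)$, where $\tilde u=-\log|W|\ge0$ and $\int\tilde u\le C\mu$. Let $R=V_hf$.

Put $\tau=\min(1/2,(1+\sqrt{h\mu})/h)$ and $r=1-\tau$. Then

$$\mu/\tau\le2\Gamma,\qquad 1/\tau\le2h,\qquad r^{-2h}\le e^{4h\tau}\le K .$$

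By (F1), $|f|\le K$ on $|w|\le r$, and $M(f',\rho)\le K\mu/(1-\rho)$ for $\rho\le r$. Since $wR'=V_h(wf')$, (F2) transfers both bounds to $R$. Then (F3) gives $\|R\|\le K$ and $M(R',1)\le K\mu/\tau$. Thus $M(R',\rho)\le K\mu\min(h,1/(1-\rho))$ for all $\rho<1$, and

$$[R]\le K\mu\sum_k2^{-k/2}\min(h,2^k)\le K\mu\sqrt h\le K\sqrt\mu .$$

The last step uses $\sqrt{h\mu}\le\Gamma$.

Let $F=G\cdot V_mD\cdot R$. It is a multiple of $P$ of degree less than $3m+2h\le n/4$. As $h\le m$, we have $F=Wf+O(w^h)=1+O(w^h)$. By (2.1) and Proposition 3, $\|F\|\le K$ and $[F]\le K\sqrt\mu$. Since $P$ is real, replacing $F(w)$ by $(F(w)+\overline{F(\bar w)})/2$ preserves all these properties. So we may take $F$ real.

Following [4] we now square, and put $x^\circ=(1-F)^2$. It is $K$-tame by (2.3), and $1-x^\circ=F(2-F)$. Q.E.D.

## 4. THE GENERAL FORM OF THE PREDICTOR

Let $A$ be as in Proposition 4. Let $X=-X$ be a compact convex set of $7A$-tame polynomials of degree at most $n/2$ which contains all the $A$-tame ones of degree at most $n/2$. A polytope with these properties is given in Section 8. Define

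$$\Phi(x)=\max_{\psi\in X}\langle\psi(1-x),v\rangle,\qquad \hat x\in\arg\min_{x\in X}\Phi(x),\qquad \hat y=\langle\hat x,v\rangle. \tag{4.1}$$

Thus we choose the filter whose residuals yield the smallest correction when any second filter from $X$ is applied to them. Only observed values enter (4.1).

**Proposition 5.** For every $y\in Y_s$ and every $z\in\mathbb R^n$,

$$|\hat y-y_{n+h}|\le K\nu(z).$$

*Proof:* Let $P$ be a recurrence for $y$, and let $x^\circ\in X$ be given by Proposition 4. Every polynomial multiple $g$ of $P$ satisfies $\langle g,y\rangle=0$. Taking $g=(1-\hat x)(1-x^\circ)$ gives $y_{n+h}=\langle\hat x+x^\circ(1-\hat x),y\rangle$. Hence

$$y_{n+h}-\hat y=\langle x^\circ(1-\hat x),v\rangle-\langle\hat x+x^\circ(1-\hat x),z\rangle. \tag{4.2}$$

The modulus of the first term is at most

$$\Phi(\hat x)\le\Phi(x^\circ)=\max_{\psi\in X}\langle\psi(1-x^\circ),z\rangle,$$

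where the signal has dropped out because $P$ divides $1-x^\circ$. By (2.3), every polynomial paired with $z$ here and in (4.2) is $K$-tame. Q.E.D.

Propositions 1 and 5 prove part (i) of the Theorem. No probability enters Proposition 5, so $z$ may depend on $y$ and may include errors in the model itself.

## 5. LOWER BOUND OF TYPE 1: Adversarial noise

Write $L=n+h\le2n$ and $\eta_j=y_{n+h-j}$. The target is $\eta_0$, and the observed indices satisfy $1\le j<L$. If $b$ is a polynomial of degree less than $d$, then $\eta_j=b(j)$ has order at most $d$, and $\eta_j=b(j)\cos\theta j$ has order at most $2d$. Orders are subadditive under sums.

If $y\in Y_s$ and $|y|_p\le\sigma$, the observation $v=0$ is consistent with both $y$ and $-y$. Every predictor therefore has worst-case error at least $|\eta_0|$. So it suffices to find $y\in Y_s$ with $|\eta_0|\ge c'e_p(s)|y|_p$ and $\eta_0\ne0$.

Let $k=\lfloor s/2\rfloor$. Let $b_d$ be the polynomial of degree $d-1$ defined by $b_d(\sin^2\phi)=(\sin d\phi/(d\sin\phi))^2$. Then $b_d(0)=1$, and $0\le b_d(t)\le\min(1,1/(d^2t))$ on $[0,1]$.

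*The case $p<4$: one cluster.* Take $\eta_j=b_k(j/L)^2$. Then $\eta_0=1$ and

$$\sum_{j=1}^L|\eta_j|^p\le\int_0^\infty\min(1,L/(k^2t))^2\,dt=2L/k^2 .$$

Thus $|y|_p\le Cs^{-2/p}$.

*The case $4<p<\infty$: scattered frequencies.* Take

$$\eta_j=\sum_{i=1}^k\cos\theta_ij, \tag{5.1}$$

with the $\theta_i$ independent and uniform on $[0,2\pi]$. Then $\eta_0=k$. For $j\ge1$ the terms are independent, bounded by one and of mean zero, so $E|\eta_j|^p\le C_pk^{p/2}$. Some realization therefore has $|y|_p\le C_p\sqrt k$.

*The case $p=4$: clusters of many sizes.* For $s<16$ use (5.1). Otherwise let $\kappa=\lfloor\frac12\log_2s\rfloor$. For $i=1,\dots,\kappa$ put $d_i=2^i$ and $k_i=\lfloor s/(2\kappa d_i)\rfloor\ge s/(4\kappa d_i)$. With independent uniform $\theta_{il}$, take

$$\eta_j=\sum_{i=1}^\kappa\frac{b_{d_i}(j/L)}{k_i}\sum_{l=1}^{k_i}\cos\theta_{il}j .$$

The order is at most $\sum2d_ik_i\le s$, and $\eta_0=\kappa$. For $1\le j\le L$ and $t=j/L$ we have $E\eta_j^4\le3U(t)^2$, where

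$$U(t)=\sum_i\frac{b_{d_i}(t)^2}{k_i}\le\frac{4\kappa}s\sum_id_i\min\big(1,(d_i^2t)^{-2}\big)\le\frac{C\kappa}s\min(\sqrt s,\,t^{-1/2}).$$

Hence

$$E|y|_4^4\le C(\kappa/s)^2\int_0^1\min(s,1/t)\,dt\le C\kappa^3/s^2 .$$

Some realization has $\eta_0\ge c\kappa^{1/4}\sqrt s\,|y|_4$.

*Model (b).* For $s<4$ a constant sequence suffices. Otherwise we use Andersson's construction [12]. It rests on the theorem of Katz [13] that

$$\Big|\sum_{t\in\mathbb F_q}\chi(\alpha+t)\Big|\le(d-1)\sqrt q$$

whenever $d\ge2$, $\mathbb F_{q^d}=\mathbb F_q(\alpha)$, and $\chi$ is a nontrivial multiplicative character of $\mathbb F_{q^d}$.

Choose a prime $q$ in $(s/4,s/2]$, the least $d$ with $q^d>L$, and $\chi$ of order $q^d-1$. The sequence $\eta_j=\operatorname{Re}\sum_t\chi(\alpha+t)^j$ has order at most $s$. It satisfies $\eta_0=q$ and $|\eta_j|\le(d-1)\sqrt q$ for $1\le j<L$. If $n\le s^B$, then $d$ is bounded in terms of $B$.

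This proves (ii) for (a) and (b).

## 6. LOWER BOUND OF TYPE 2: Random noise

For (c) and (d) we let signal and noise exchange roles. Suppose that a random $y\in Y_s$ has a nonrandom target $\eta_0$, and that the laws of $\pm(y_1,\dots,y_n)$ are permitted noise laws. Let $y^*$ be an independent copy. The observation $y-y^*$ is the signal $y$ with independent noise $-y^*$. It is also the signal $-y^*$ with independent noise $y$. The targets are $\eta_0$ and $-\eta_0$, so every predictor has worst-case error at least $|\eta_0|$.

*Model (c).* On the observed indices (5.1) has mean zero and covariance $(k/2)I$. After scaling, the error is at least $\sigma\sqrt{2k}$.

*Model (d).* Let $b=\lceil L/k\rceil$ and $N=kb$, so that $L\le N\le3n$. Divide the residues modulo $N$ into $k$ groups of size $b$. Choose $l_i$ uniformly from the $i$'th group, independently for each $i$, and put

$$\eta_j=a\sum_{i=1}^k\cos(2\pi l_ij/N). \tag{6.1}$$

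Given a real vector $t$ on the observed indices, let $T_l=\sum_jt_j\cos(2\pi lj/N)$. Then $\sum_lT_l=0$ and $\sum_lT_l^2\le Nt't$. Hence $t'\eta=\sum_iS_i$, where $S_i=a(T_{l_i}-ET_{l_i})$. The numbers $\rho_i=(bES_i^2)^{1/2}$ satisfy $|S_i|\le\rho_i$ and $\sum\rho_i^2\le a^2Nt't$. Moreover

$$Ee^{S_i}\le\min\Big(1+\frac{\rho_i^2e^{\rho_i}}{2b},\ e^{\rho_i}\Big)\le\exp\frac{2\rho_i^2}{\log b}.$$

For the last step use the first entry of the minimum if $\rho_i\le\frac12\log b$, and the second otherwise.

With $a^2=\sigma^2(\log b)/(4N)$, the law of (6.1) therefore belongs to (d). The error is at least $\eta_0=ak$. Since $b\ge n/s\ge\sqrt n$ when $n\ge s^2$, this is at least $c\delta$.

*Model (e).* Here the argument is the usual one for sparse vectors, as in Collier, Comminges and Tsybakov [14]. Suppose that a random signal has a nonrandom target $\eta_0$, and that the likelihood ratio of its observations to pure noise has second moment at most $e$ under pure noise. Let $E_1$ denote expectation with the signal present. If a predictor $\tilde y$ has worst-case error $\Delta$, the Cauchy–Schwarz inequality gives

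$$|\eta_0|\le E_1|\tilde y-\eta_0|+E_1|\tilde y|\le(1+\sqrt e)\Delta. \tag{6.2}$$

Use (6.1) with $N=n$ and with $k$ disjoint groups of size $b=\lfloor(n-1)/(2k)\rfloor$ taken from $1\le l<n/2$. These cosines are orthogonal on the record and have squared length $n/2$. The second moment in question is

$$E\exp\Big(\sigma^{-2}\sum_{j=1}^ny_jy_j^*\Big)=\Big(1+\frac{e^\lambda-1}b\Big)^k,\qquad \lambda=\frac{a^2n}{2\sigma^2}.$$

It is at most $e$ when $e^\lambda=1+b/k$. As $b/k\ge n/s^2$, (6.2) gives

$$\Delta\ge c\sigma s\sqrt{\log(1+n/s^2)/n}.$$

For $n\ge s^{2+\epsilon}$ this is at least $c'\delta$. Part (ii) is proved.

## 7. LOWER BOUND OF TYPE 3: Distant horizons and short records

We use the Hahn polynomials $Q_k(t)={}_3F_2(-k,k+1,-t;\,1,1-n;\,1)$, $0\le k<n$. By [15, Section 9.5] they are orthogonal on $t=0,\dots,n-1$, with

$$\sum_tQ_k(t)^2=\frac{n\pi_k}{2k+1},\qquad \pi_k=\prod_{i=1}^k\frac{n+i}{n-i}\ge e^{k^2/n}.$$

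Put $t=n-j$, so that the target is at $t=-h$. There all terms of the series are positive:

$$Q_k(-h)=\sum_{i=0}^k\binom ki\binom{k+i}i\frac{h(h+1)\cdots(h+i-1)}{(n-1)(n-2)\cdots(n-i)}.$$

Hence $Q_k(-h)\ge Q_k(-1)=\pi_k$, by the Chu–Vandermonde identity. Also

$$Q_k(-h)\ge\sum_i\binom k{2i}(h/n)^i\ge\tfrac12\big(1+\sqrt{h/n}\big)^k .$$

Among polynomials $y$ of degree less than $s$, therefore,

$$\max\frac{y_{n+h}^2}{\sum_{j=1}^ny_j^2}=\sum_{k<s}\frac{(2k+1)Q_k(-h)^2}{n\pi_k}\ge\sum_{\lfloor s/2\rfloor\le k<s}\frac{2k+1}nQ_k(-h)\ge c\,\frac{s^2}n\,e^{c\Gamma}. \tag{7.1}$$

Scale a maximizing $y$ so that $\sum_{j=1}^ny_j^2=\sigma^2$. Its likelihood ratio has second moment $e$. Thus (6.2) proves (iii) for (e), and hence for (d).

For (a) and (b), we note that $\max_{1\le j\le n}|y_j|\le Cs|y|_2$. This is immediate if $n<8s^2$. Otherwise Markov's inequality for polynomials shows that $|y|$ is at least half its maximum over $[1,n]$ on a subinterval of length $n/(4s^2)$, and that subinterval contains at least $n/(8s^2)$ integers. So (7.1) gives $|y_{n+h}|\ge ce^{c\Gamma}\max_{1\le j\le n}|y_j|$. The argument of Section 5 completes the proof of (iii).

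## 8. COMPUTATION OF THE PREDICTOR

For a complex number $a$ write $|a|_*=|\operatorname{Re}a|+|\operatorname{Im}a|$. Let $X$ consist of the real polynomials $x=\sum_{h\le j\le n/2}x_jw^j$ with

$$\max_j|x_j|\le A\mu,\qquad \max_{\zeta\in\Omega}|x(\zeta)|_*\le2A,\qquad \sum_{k=1}^J\frac{2^{-k/2}}{8n}\sum_{\zeta\in\Omega}|x'(r_k\zeta)|_*\le3A\sqrt\mu. \tag{8.1}$$

By (F4), every member of $X$ is $6A$-tame. Also every $A$-tame polynomial of degree at most $n/2$ belongs to $X$, and satisfies the last two inequalities with a constant factor to spare. The irrational numbers in (8.1) can therefore be rounded to $O(\log n)$ binary places, and $X$ still meets the requirements of Section 4.

Introduce a variable for each absolute value. Then $X$ is the set of coefficient vectors $x$ such that $Sx+Tt\le b$ for some $t$, a system with $O(n\log n)$ rows and columns. In (4.1) the coefficient of $\psi_i$ is

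$$g_i(x)=v_{n+h-i}-\sum_jx_jv_{n+h-i-j},$$

which is affine in $x$. Dualizing the inner maximum turns (4.1) into

$$\text{minimize } b'\lambda\quad\text{subject to}\quad S'\lambda=g(x),\quad T'\lambda=0,\quad \lambda\ge0,\quad Sx+Tt\le b. \tag{8.2}$$

This is the linear program of the Theorem. The integer $A$ has $O(1+\Gamma)=O(n)$ binary digits, so for rational observations (8.2) is solvable in polynomial time.

## 9. EXTENSION TO EXPONENTIAL SUMS

Let $\Lambda_p(s)$ be the least constant such that

$$\max_{0\le t\le1}|f(t)|\le\Lambda_p(s)\Big(\int_0^1|f(t)|^p\,dt\Big)^{1/p}$$

for all $f(t)=\sum_{k=1}^sa_ke^{i\lambda_kt}$ with complex $a_k$ and real $\lambda_k$. The case $p\le2$ of the next result is Erdélyi's [8].

**Proposition 6.** For $1\le p<\infty$ and $s\ge2$,

$$c_p\,e_p(s)\le\Lambda_p(s)\le C_p\,e_p(s).$$

*Proof:* By reflection it suffices to bound $|f(t_0)|$ for $t_0\le1/2$. The real and imaginary parts of the sequence $f(t_0+(n+1-j)/(2n))$ belong to $Y_{2s}$. Let $y$ be either one. With $h=1$, $n$ large, and $2s$ in place of $s$, Propositions 4 and 1 give

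$$|y_{n+1}|=|\langle x^\circ,y\rangle|\le A\,C_p\,e_p(2s)\,|y|_p .$$

As $n\to\infty$, $A$ is eventually bounded by an absolute constant, and the Riemann sums converge. This proves the upper bound.

For the lower bound, use the first three constructions of Section 5. Replace $j/L$ by $t$, and each $\cos\theta j$ by $\cos\lambda t$, with the frequencies $\lambda$ independent and uniform on $[0,\Theta]$. For each $t>0$ the phases become uniform modulo $2\pi$ as $\Theta\to\infty$. By bounded convergence the same moment estimates hold in the limit, with integrals in place of averages.

Finally, a polynomial of degree less than $d$ multiplied by $e^{i\lambda t}$ is a uniform limit on $[0,1]$ of sums of $d$ exponentials with real frequencies, by divided differences. Each construction is therefore a uniform limit of sums with at most $s$ terms. Q.E.D.
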